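# Reducing Average Shortest Path Distances in Planar and Minor-Free Networks via Shortcut Edge Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adding $k$ shortcut edges of length $\delta$ to an undirected network so as to reduce its weighted average shortest path distance. Traffic weights are arbitrary, and a path may use any number of shortcuts. On general graphs, maximizing the reduction is as hard as Densest $k$-Subgraph. We give constant-factor approximations when the network is planar or excludes a fixed minor. For $\delta=0$, local search approximates the best $k$-shortcut reduction within $2+\varepsilon$ using $k$ shortcuts, and within $1+\varepsilon$ using $2k$. With $(2+\varepsilon)k$ shortcuts it also approximates the average distance itself within $1+\varepsilon$. Unless P = NP, there is no approximation scheme with $k$ shortcuts. For any $\delta$ no larger than the shortest edge, the greedy heuristic achieves a constant fraction of the best reduction on these networks.

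## 1 Introduction

A common way to speed up a network is to overlay it with a few fast point-to-point links. Chang *et al.* [6] add radio-frequency interconnects to an on-chip mesh, and express connections play the same role in a road network. In both settings the underlying network is planar or nearly so, while the traffic may run between any pairs of nodes.

Meyerson and Tagiku [17] formalized the placement of such links as the Average Shortest Path Distance Minimization problem (ASPDM). For $\delta=0$ they obtain a $2\alpha$-approximation on cost using $2k$ shortcuts, where $\alpha\ge1$ is the ratio for $k$-median with penalties. They point out that such a guarantee can be met by adding nothing, and that the *improvement* in cost is then the more meaningful measure. They approximate the improvement within $\frac{e}{e-1}$, but only when each path is restricted to one shortcut (1-ASPDM).

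Without that restriction, shortcuts complement one another and the improvement is not submodular. To our knowledge no constant factor was known, even for planar graphs. We prove the following for graphs that exclude a fixed minor, with arbitrary lengths and traffic weights:

1. for $\delta=0$, a $(2+\varepsilon)$-approximation on the improvement with $k$ shortcuts, and more generally a $(\frac2\beta+\varepsilon)$-approximation with $\beta k$ shortcuts for $1\le\beta\le2$,
2. for $\delta=0$, a $(1+\varepsilon)$-approximation on both cost and improvement with $(2+\varepsilon)k$ shortcuts, and
3. for $\delta$ at most the shortest edge length, a proof that allowing only one shortcut per path loses just a constant factor of the improvement. Consequently, greedily adding the best edge $k$ times is an $O(1)$-approximation on the improvement.

The ratios in the first two results do not depend on the excluded minor. The third covers the usual model of inserting ordinary edges into an unweighted graph. We also show that no constant is possible on general graphs under the Exponential Time Hypothesis (ETH), and that the problem with $k$ shortcuts is APX-hard on outerplanar graphs.

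The main obstacle is that a pair benefits only if shortcuts lie near *both* of its ends. The resulting dependencies follow the traffic graph, which need not have small separators. We write the improvement as a weighted count of pairs of touching balls that both contain a shortcut endpoint. We then prove that, after a few extra endpoints are added, almost all of these dependencies fit inside constant-size regions with little overlap.

Analyzing local search through separators goes back to [5, 18]. It was carried to $k$-median in [9, 11] and to coverage problems in [7]. We borrow Voronoi graphs and balanced swaps from these works, in which each client needs only one facility. Our division theorem uses Clarkson–Shor sampling [8], the probabilistic proof of the crossing lemma [1], and drawings in which independent edges are disjoint, as in [14]. For the improvement objective, heuristics appear in [20]. Har-Peled and Robson [13] prove an $O(k)$ ratio for the greedy algorithm in a variant where shortcut lengths come from a metric.

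## 2 Problem Formulation

Let $G=(V,E)$ be a connected undirected graph with positive integer edge lengths and distances $d(u,v)$. Each ordered pair has an integer weight $w_{uv}\ge0$. Rational data can be scaled, and edges of length zero can be contracted. The *cost* of $G$ is
$$D(G)=\sum_{u,v}w_{uv}\,d(u,v),$$
which is proportional to the weighted average distance. We assume $D(G)>0$. The *improvement* due to a set $F$ of undirected shortcuts of length $\delta$ is $\Delta(F)=D(G)-D(G+F)$.

**Problem 1 (ASPDM).** *Given $G$, $w$, $\delta\ge0$ and $k\ge1$, choose at most $k$ shortcuts $F$ that maximize $\Delta(F)$, or equivalently minimize $D(G+F)$.*

We write $F^*$ for an optimal solution, $\Delta^*=\Delta(F^*)$ and $D^*=D(G+F^*)$. Solutions with more shortcuts are always compared with this $k$-shortcut optimum.

The *gain* of a single shortcut $xy$ for the pair $(u,v)$ is $d(u,v)-d(u,x)-\delta-d(y,v)$, taken in the better direction. In 1-ASPDM each pair collects only its largest gain, if positive. We denote the weighted total by $\Delta_1(F)$ and its optimum by $\Delta_1^*$. Clearly $\Delta_1(F)\le\Delta(F)$.

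Except in Section 4, $G$ has no $K_h$ minor for a fixed $h\ge 3$.

## 3 Preliminaries and Initial Observations

### 3.1 Minor-Free Graphs

We rely on three known results.

**Fact 1** (Mader [15]). *There is $a=a(h)\ge1$ such that every simple graph with $N$ vertices and more than $aN$ edges contains a subdivision of $K_{h^2}$.*

In particular, every minor of $G$ with $N$ vertices has at most $aN$ edges, and $G$ has an orientation with out-degree at most $2a$.

**Fact 2** ([3, 10]; see [9]). *For $r\ge2$, the edges of an $N$-vertex $K_h$-minor-free graph can be partitioned into subgraphs of at most $r$ vertices each, so that the number of boundary vertices, summed over the subgraphs, is $O_h(N/\sqrt r)$. A boundary vertex is one that lies in several subgraphs.*

Given an ordered partition of $V$, a part $P$ is *weakly $R$-reachable* from a part $P'$ if some path of length at most $R$ joins them and avoids all parts earlier than $P$.

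**Fact 3** (Bourneuf and Pilipczuk [4, Theorem 1.7]). *For every $\rho>0$ there is an ordered partition of $V$ into parts of diameter at most $\rho$ such that only $O_h(1)$ parts are weakly $36\rho$-reachable from any one part.*

Fix a *canonical* shortest path between each two vertices by perturbing the lengths infinitesimally. Subpaths of canonical paths are canonical, and two canonical paths that meet do so in a subpath. All balls are closed.

Fix also an order on $V$. For nonempty $X\subseteq V$, the *owner* of a vertex is its nearest vertex of $X$, with ties broken by this order. The *cell* of $x\in X$ is the set of vertices it owns. A shortest path from a vertex to its owner stays in that cell. Contracting the cells gives the *Voronoi graph* $\mathrm{Vor}(X)$, a minor of $G$ with vertex set $X$.

**Lemma 1.** *For every ball $Z$ that meets $X$, the set $X\cap Z$ is connected in $\mathrm{Vor}(X)$.*

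*Proof.* Let $u$ be the center of $Z$, and suppose $x\in X\cap Z$ does not own $u$. Follow a shortest path from $x$ to $u$ until it first enters another cell, owned by $y$. Then $y$ is adjacent to $x$. Also $y$ is closer to $u$ than $x$ is, or equally close and earlier in the order, so $y\in Z$. Repeating this step leads to the owner of $u$. □

### 3.2 Hubs and Gates

For a set $S$ of *hubs*, define
$$g_S(u,v)=\max\{0,\ d(u,v)-d(u,S)-d(v,S)\},\qquad \mathit{val}(S)=\sum_{u,v}w_{uv}\,g_S(u,v),$$
and $\mathit{cost}(S)=D(G)-\mathit{val}(S)$. When $\delta=0$, a star on $S$ uses $|S|-1$ shortcuts and has improvement $\mathit{val}(S)$. Conversely, the set $O^*$ of endpoints of $F^*$ satisfies $|O^*|\le2k$ and $\mathit{val}(O^*)\ge\Delta^*$, as observed in [17].

Notice that $g_S(u,v)$ is the measure of the set of thresholds $\theta$ with
$$d(u,S)\le\theta\le d(u,v)-d(v,S).$$
For such a $\theta$, the set $S$ meets two touching balls, one around $u$ and one around $v$. The next definition captures this situation with some room to spare.

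A *gate* consists of:

- a canonical path, split at one of its edges into two *arms*,
- a ball $B_z$ centered at each vertex $z$ of the path, and
- three *marks* (vertices, not necessarily distinct) such that every $B_z$ contains a mark.

Each arm defines a *list*. We traverse the arm away from the split edge and write down the vertices of each $B_z$ by increasing distance from $z$, breaking ties by the fixed order. A set $X$ *serves* the gate if it meets both lists. The first vertices of $X$ in the two lists are the gate's *terminals* in $X$. Since balls are vertex sets, there are finitely many gates.

We use gates of one form. The *position* of a vertex on the canonical $uv$-path is its distance from $u$. For $0\le s\le t\le d(u,v)$, an *$[s,t]$-gate* of $(u,v)$ is built on this path as follows. (If $s=t$, we require that $s$ is not a position.)

- A vertex at position $j\le s$ gets radius $s-j$, and one at position $j\ge t$ gets radius $j-t$.
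- The remaining vertices are *inner*. They get radius $t-s$. If there is only one, we may give it radius $0$ instead.
- The marks are the last vertex with position at most $s$, the first with position at least $t$, and an inner vertex if there is one. The split edge lies between the first two marks.

The non-inner balls of the two arms have unions $B_u$ and $B_v$, of radii $s$ and $d(u,v)-t$. Hence, if $X$ serves the gate and meets no inner ball, its terminals $x,y$ satisfy
$$d(u,v)-d(u,x)-d(y,v)\ \ge\ t-s. \tag{1}$$

A *threshold gate* is a $[\theta,\theta]$-gate. It is served exactly when both $B_u$ and $B_v$ are met. Give the threshold gates of $(u,v)$ the measure $w_{uv}\,d\theta$ for $0<\theta<d(u,v)$. The observation above becomes the following.

**Lemma 2.** *The threshold gates served by $S$ have measure $\mathit{val}(S)$. The others have measure $\mathit{cost}(S)$.*

## 4 Complexity

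We first show why some assumption on the network is needed.

**Theorem 1.** *Fix $0\le\delta\le1$ and $\beta\ge1$. On general graphs with unit lengths, a $c$-approximation on the improvement using $\beta k$ shortcuts yields an $O(c\beta^2)$-approximation for Densest $k$-Subgraph. Under ETH, no polynomial-time algorithm achieves constant $c$.*

*Proof.* Given a graph $H$ and $k\ge2$, take the complete graph on $V(H)$ and replace each edge by a path of length 3. Put weight 1 on each edge of $H$, in one direction. Write $e(U)$ for the number of edges of $H$ inside $U$. A star on $U$ has improvement at least $(3-2\delta)e(U)\ge e(U)$.

Conversely, a pair is improved by $F$ only if both its vertices are within distance 2 of endpoints of $F$. Each endpoint is within distance 2 of at most two vertices of $H$. So $F$ gives a set $U$ with $|U|\le4|F|$ and $\Delta(F)\le3e(U)$. If $|U|>k$, a random $k$-subset retains an $\Omega(1/\beta^2)$ fraction of these edges, and conditional expectations find such a subset. Under ETH, Densest $k$-Subgraph has no constant approximation [16]. □

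For $H=K_N$ and $k=N-1$, this construction has $\Delta^*\ge\binom N2$. A shortcut used alone helps at most four pairs, so $\Delta_1^*\le12k$. Thus $\Delta^*/\Delta_1^*$ is unbounded on general graphs.

Even on planar graphs, some constant loss is unavoidable with $k$ shortcuts.

**Theorem 2.** *For $\delta=0$, maximizing the improvement with $k$ shortcuts is APX-hard on outerplanar graphs.*

*Proof.* Minimum dominating set is APX-hard on cubic graphs [2]. Let $H$ be cubic with $N$ vertices and domination number $s\ge N/4$. We can guess $s$.

Create a vertex $c$. For each edge $e=uv$ of $H$, add a triangle $c,u_e,v_e$ in which $u_ev_e$ has length 1 and the other sides have length 2. This graph is outerplanar. Each $v\in V(H)$ has three copies. Put weight 2 on two *heavy* pairs that connect these copies, and weight 1 between $c$ and one copy. Then $D(G)=18N$. Let $k=2N+s$. Joining all heavy pairs, and joining $c$ to a minimum dominating set, leaves cost $N-s$.

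Now take any $F$ with $|F|\le k$, and suppose $b$ heavy pairs remain at positive distance. They cost at least $2b$. Adding these $b$ pairs to $F$ identifies all copies of each vertex. The identifications account for $2N$ edges of a spanning forest of the shortcuts. What remains is $H$ with apex $c$ and at most $s+b$ further shortcuts.

In a shortest path tree from $c$, let $S$ be the set of lower endpoints of these shortcuts, so $|S|\le s+b$. Each $v$ is at distance at least $\min\{2,d_H(v,S)\}$ from $c$. If $j$ vertices are not dominated by $S$, then
$$D(G+F)\ \ge\ 2b+N-|S|+j\ \ge\ N-2s+(|S|+j).$$
If $\Delta(F)\ge(1-\varepsilon)\Delta^*$, then $D(G+F)\le N-s+18\varepsilon N$. So $S$ together with the undominated vertices is a dominating set of size at most $(1+72\varepsilon)s$. □

## 5 Dividing Gates into Regions

All our algorithms rest on the following theorem, which is used only in their analysis.

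**Theorem 3.** *For $0<\varepsilon\le1/2$ there is $r=r(h,\varepsilon)$, polynomial in $1/\varepsilon$, with the following property. Let $Y$ be a set of $n\ge1$ vertices, and let $\mu$ be a probability distribution on gates served by $Y$. Then there are a set $X\supseteq Y$ and a family of nonempty subsets of $X$, called regions, each of size at most $r$, such that:*

*(a) the regions cover $X$, and their sizes sum to at most $(1+\varepsilon)n$;*

*(b) every edge of $\mathrm{Vor}(X)$ has both ends in a common region;*

*(c) with probability at least $1-\varepsilon$, a gate drawn from $\mu$ has both its terminals in $X$ in a common region.*

We call a gate *good* if its terminals share a region.

Let $\eta=\varepsilon/4$. If $n<1/\eta$, the single region $Y$ suffices, so assume $n\ge1/\eta$. Draw $m=\lfloor\eta n\rfloor$ independent *random marks*, each obtained by drawing a gate from $\mu$ and then one of its three marks uniformly. Let $X$ be $Y$ together with these marks. Then $|X|\le(1+\eta)n$ and $m+1>\eta n$. In this section, $O(\cdot)$ hides factors that depend on $h$ and polynomially on $1/\varepsilon$.

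### 5.1 Strings Rarely Meet

Consider a gate with terminals $x,y$. Let $z,z'$ be the centers of the first balls on the two arms that meet $X$. Then $x$ owns $z$ and $y$ owns $z'$. The *core* of the gate is the part of its path strictly between $z$ and $z'$, which may be empty. Its *legs* are the canonical paths from $z$ to $x$ and from $z'$ to $y$. Its *string* is the union of the legs and the subpath from $z$ to $z'$.

Each edge $xy$ of $\mathrm{Vor}(X)$ also gets a string, with empty core. It consists of one edge $zz'$ of $G$ between the two cells and the legs from $z$ to $x$ and from $z'$ to $y$.

A vertex is *early* for a gate if it precedes the terminal in one of the lists. Two gates *conflict* if a mark of one is early for the other. We use two observations.

**(O1)** If $\xi$ is in the core of a gate, then $B_\xi$ misses $X$ and all its vertices are early. In particular, the gate has a mark $p$ with $d(\xi,p)<d(\xi,X)$.

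**(O2)** If $\xi$ is on a leg from $z$ to $x$ and $d(\xi,p)<d(\xi,X)$, then $d(z,p)<d(z,\xi)+d(\xi,x)=d(z,X)$. If the leg belongs to a gate, $p$ is therefore early for that gate.

**Lemma 3.** *If the core of one gate meets the string of another, the two gates conflict.*

*Proof.* If the core meets a leg, apply (O1) and (O2). Otherwise the two cores share a vertex $\xi$. The gates have concentric balls at $\xi$, and the larger contains a mark of the gate with the smaller. By (O1), that mark is early for the gate with the larger ball. □

Let $\kappa(\Gamma)$ be the probability that a gate drawn from $\mu$ conflicts with $\Gamma$. Let $\lambda(\Gamma)$ be the number of Voronoi edges whose strings meet the core of $\Gamma$. Call $\Gamma$ *calm* if
$$\kappa(\Gamma)\le\kappa_0:=\frac{12}{\eta^2n}\qquad\text{and}\qquad\lambda(\Gamma)\le\frac{12a^2}{\eta^2}.$$

**Lemma 4.** *For some outcome of $X$, the gates that are not calm have probability at most $2\eta$.*

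*Proof.* Fix a list and draw one more random mark. It precedes the terminal only if it appears strictly before all $m$ sampled marks. By symmetry, this has probability at most $1/(m+1)$. Accounting for two lists, three marks and the two roles in a conflict gives $\mathrm{Ex}[\kappa]\le12/(m+1)\le\eta\kappa_0$. The expectation is over $X$ and $\Gamma\sim\mu$.

For $p\notin X$, let $N(p)$ be the set of neighbors of $p$ in $\mathrm{Vor}(X\cup\{p\})$. For $p\in X$, let $N(p)=\emptyset$. Suppose the string of a Voronoi edge $xy$ meets the core of $\Gamma$, say on its leg from $z$ to $x$. By (O1) and (O2), $\Gamma$ has a mark $p\notin X$ that owns $z$ once it is inserted into $X$.

After this insertion, each vertex of that leg is owned by $p$ or $x$, so $x\in N(p)$. The path from $z$ through $z'$ to $y$ shows in the same way that $y\in N(p)$. At most $a|N(p)|$ edges of $\mathrm{Vor}(X)$ lie inside $N(p)$. Hence $\lambda(\Gamma)\le a\sum_p|N(p)|$, summed over the three marks.

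The Voronoi graph of $Y$ and $m+1$ random marks has degree sum at most $2a(n+m+1)$. By symmetry among these marks, the last one satisfies
$$\mathrm{Ex}\,|N(p)|\le\frac{2a(n+m+1)}{m+1}\le\frac{4a}{\eta}.$$
Thus $\mathrm{Ex}[\lambda]\le12a^2/\eta$. Two applications of Markov's inequality finish the proof. □

We fix such an $X$ from now on.

### 5.2 Few Terminal Pairs Carry Most of the Weight

For a pair $e$ of distinct vertices of $X$, let $\mu_e$ be the total probability of the calm gates with terminals $e$. Set
$$\pi=\frac{\eta^3}{96a},\qquad\tau=2\pi^2\kappa_0.$$
Call $e$ *light* if $\mu_e<\tau$, and *heavy* otherwise. There are at most $1/\tau=O(n)$ heavy pairs.

**Lemma 5.** *The sum $\mu_{\rm light}$ of $\mu_e$ over the light pairs is at most $\eta$.*

*Proof.* Keep each vertex of $X$ independently with probability $\pi$. For each light pair whose vertices are both kept, independently select at most one of its calm gates, choosing $\Gamma$ with probability $\mu(\Gamma)/\tau$. Then delete every selected gate that conflicts with a selected gate whose terminals are disjoint from its own.

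Given that $\Gamma$ is selected, the expected number of such conflicts is at most $\pi^2\kappa_0/\tau=1/2$. So the expected number of survivors is at least
$$\frac{\pi^2\mu_{\rm light}}{2\tau}=\frac{\mu_{\rm light}}{4\kappa_0}.$$
Their terminal pairs form a simple graph $J$ on the kept vertices. Disjoint edges of $J$ have disjoint strings, because their legs lie in different cells and Lemma 3 applies to their cores.

We claim that $J$ contains no subdivision of $K_{h^2}$. Otherwise it contains a subdivision of $K_h$ in which every edge becomes a path of at least three edges, since subdividing each edge of $K_h$ twice gives $h^2$ vertices. For each branch vertex $i$, let $A_i$ be the union of the strings of the edges at $i$ in this subdivision. For each $ij$, let $A_{ij}$ be the union of the strings of the other edges on the $ij$-path.

All these sets are connected. The $A_i$ are pairwise disjoint, and so are the $A_{ij}$. Moreover, $A_{ij}$ meets $A_i$ and $A_j$ but no other $A_l$. This gives a $K_h$ minor in $G$, a contradiction.

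By Fact 1, $J$ has at most $a$ edges per kept vertex. Taking expectations, $\mu_{\rm light}/(4\kappa_0)\le2a\pi n$. Therefore $\mu_{\rm light}\le96a\pi/\eta^2=\eta$. □

### 5.3 Forming the Regions

*Proof of Theorem 3.* For each heavy pair $e$, independently choose a representative among its calm gates, taking $\Gamma$ with probability $\mu(\Gamma)/\mu_e$. Given this choice, the expected number of other representatives in conflict with it is at most $\kappa_0/\tau=1/(2\pi^2)$. Discard $e$ if that number exceeds $1/(2\pi^2\eta)$. By Markov's inequality, we can fix the representatives so that the discarded pairs have total $\mu_e$ at most $\eta$.

Let $\mathcal S$ consist of the strings of the remaining representatives and of all Voronoi edges. Then $|\mathcal S|=O(n)$. By Lemma 3 and calmness, each core in $\mathcal S$ meets at most $\Lambda=O(1)$ strings of $\mathcal S$, including its own.

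It suffices to put the two ends of every string of $\mathcal S$ in a common region. This gives (b). It also gives (c): a gate whose terminals coincide is good by (a), and we have given up probability at most $2\eta+\eta+\eta=\varepsilon$ on the others.

We partition the union of the strings into connected *pieces* of two kinds.

- Order the cores. The maximal subpaths of a core that avoid all earlier cores are pieces. Each core yields at most $\Lambda$ of them, since canonical paths meet in subpaths.
- The legs form a forest, with one tree rooted at each $x\in X$. After all core vertices are deleted, the components of this forest are pieces. A leg that meets $j$ cores splits into at most $j+1$ subpaths, and there are at most $2\Lambda|\mathcal S|$ incidences between legs and cores.

Thus there are $O(n)$ pieces. No core contains a vertex of $X$, so each $x\in X$ lies in its own *root piece*. Only strings that end at $x$ meet this piece.

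Every other piece meets at most $\Lambda$ strings. This is clear for a subpath of a core. For a component of the forest, the parent of its top vertex lies on a core, and every string that meets the component has a leg through that parent.

Contracting the pieces gives a minor of $G$ with $O(n)$ vertices. A string with ends $x,y$ yields a path between the root pieces of $x$ and $y$ with no root piece in its interior. Apply Fact 2 to this minor. For each subgraph, make a region from the vertices of $X$ whose root pieces it contains, if there are any. These regions cover $X$, since $\mathrm{Vor}(X)$ is connected and $|X|\ge2$.

If the path of a string has no boundary vertex in its interior, it lies in one subgraph, and its ends share a region. At most $\Lambda\cdot O(n/\sqrt r)$ strings remain. For each of them, add its two ends as a new region.

The sizes of the regions sum to at most $|X|+O(n/\sqrt r)$. For $r$ a sufficiently large polynomial in $1/\varepsilon$, this is at most $(1+2\eta)n$, which gives (a). □

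## 6 General ASPDM with Zero-Length Shortcuts

In this section $\delta=0$. We search for a good set of $M$ hubs and connect them as a star. We assume $M<|V|$, since otherwise the cost can be made zero.

### 6.1 The Local Search Algorithm

Fix $0<\varepsilon\le1/10$, take $r$ from Theorem 3, and let $q=2r^4$. Start with any set $L$ of $M$ hubs. In each round, try all ways of swapping at most $q$ hubs for equally many other vertices, including the empty swap. Make the swap that maximizes $\mathit{val}$. Stop after $\lceil6M\ln(D(G)/\varepsilon)\rceil$ rounds. The running time is polynomial for fixed $h$ and $\varepsilon$.

### 6.2 Analysis

Let $O$ be any set with $|O|\le(1-2\varepsilon)M$. Write
$$\Phi=\min\{\mathit{val}(O),\mathit{cost}(O)\},\qquad\gamma=\mathit{val}(O)-\mathit{val}(L).$$

**Lemma 6.** *If $\gamma>4\varepsilon\Phi$, some swap increases $\mathit{val}(L)$ by at least $(\gamma-4\varepsilon\Phi)/(6M)$.*

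*Proof.* Let $\mathcal A$ be the threshold gates served by $O$ but not by $L$, and $\mathcal B$ those served by $L$ but not by $O$. Let $A$ and $B$ be their measures. By Lemma 2, $A-B=\gamma$, $A\le\mathit{val}(O)$ and $B\le\mathit{cost}(O)$. Since $B<A$, we have $B\le\Phi$.

Apply Theorem 3 to $Y=L\cup O$ and the normalized measure on $\mathcal A\cup\mathcal B$. There are at most $3M$ regions. For a region $R$, let $\mathrm{in}(R)=R\setminus L$. Let $\mathrm{out}(R)$ be the set of vertices of $(R\cap L)\setminus O$ that lie in no other region.

We first balance the regions. Suppose $b$ vertices of $L$ lie in several regions. Then
$$\sum_R|\mathrm{in}(R)|\le|Y|+2\varepsilon M-|L|-b,\qquad\sum_R|\mathrm{out}(R)|\ge|L\setminus O|-b.$$
So the *surpluses* $|\mathrm{out}(R)|-|\mathrm{in}(R)|$ sum to at least $|L|-|O|-2\varepsilon M\ge0$. Each is an integer in $[-r,r]$.

While at least $r^2$ positive and $r^2$ negative surpluses remain, some values $i>0$ and $-j<0$ each occur at least $r$ times. Set aside $j$ regions of the first kind and $i$ of the second as a group with total zero. When this process stops, fewer than $r^2$ surpluses of one sign remain. Put all remaining negative regions in one group with $r^3$ positive regions, or with all of them if there are fewer. This group has nonnegative total and at most $2r^3$ members.

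Replace each group by its union, and recompute in and out. The surplus of a union is at least the total of its group, and properties (b) and (c) persist. Now every region has size at most $q$ and nonnegative surplus. Define
$$L_R=(L\setminus\mathrm{out}(R))\cup\mathrm{in}(R).$$
Since $\mathit{val}$ is monotone, some legal swap is at least as good as $L_R$.

We claim that if a ball $Z$ meets $L$ but misses $L_R$, then $X\cap Z\subseteq\mathrm{out}(R)$. Certainly $L\cap Z\subseteq\mathrm{out}(R)$. If $X\cap Z\not\subseteq L$, Lemma 1 gives a Voronoi edge from some $x\in L\cap Z$ to some $y\in Z\setminus L$. By (b) this edge lies in a region, which must be $R$. Then $y\in\mathrm{in}(R)\subseteq L_R$, a contradiction. In particular, such a ball misses $O$, and $R$ is the only region that meets it.

We now follow each threshold gate through all the sets $L_R$.

- A gate served by both $L$ and $O$ is never lost, since both its balls meet $O$.
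- A gate in $\mathcal B$ is lost at most twice, once for each ball. If it is good, one region meets both balls. Only that region can cause a loss, so the gate is lost at most once.
- A good gate in $\mathcal A$ is served by $L_R$, where $R$ contains its terminals. Indeed, each of its balls meets both $R$ and $O$. If the ball meets $L$, it meets $L_R$ by the claim. Otherwise it meets $\mathrm{in}(R)$.
- Any other gate is not served by $L$, so it cannot be lost.

The gates of $\mathcal A\cup\mathcal B$ that are not good have measure at most $\varepsilon(A+B)$. Therefore
$$\sum_R\big(\mathit{val}(L_R)-\mathit{val}(L)\big)\ \ge\ A-B-\varepsilon(A+B)\ =\ (1-\varepsilon)\gamma-2\varepsilon B\ \ge\ \frac{\gamma-4\varepsilon\Phi}{2}.$$
Averaging over at most $3M$ regions completes the proof. □

While $\gamma-4\varepsilon\Phi$ is positive, each round multiplies it by at most $1-1/(6M)$. So at the end $\gamma\le4\varepsilon\Phi+\varepsilon$. Since $\gamma$ and $\Phi$ are integers, we obtain the following.

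**Theorem 4.** *For every $O$ with $|O|\le(1-2\varepsilon)M$, the output of the local search satisfies*
$$\mathit{val}(L)\ \ge\ \mathit{val}(O)-5\varepsilon\min\{\mathit{val}(O),\mathit{cost}(O)\}.$$

### 6.3 From Hubs to Shortcuts

**Theorem 5.** *Fix $h$ and $0<\varepsilon\le1$. On $K_h$-minor-free graphs with $\delta=0$, we can find in polynomial time*

1. *for any $1\le\beta\le2$, a set $F$ of at most $\beta k$ shortcuts with $\Delta(F)\ge(1-\varepsilon)\frac\beta2\Delta^*$, and*
2. *a set $F$ of at most $(2+\varepsilon)k$ shortcuts with $\Delta(F)\ge(1-\varepsilon)\Delta^*$ and $D(G+F)\le(1+\varepsilon)D^*$.*

*Proof.* Run the local search with accuracy $\varepsilon'=\varepsilon/10$, and return a star on $L$.

For the second part, take $M=\lceil2k/(1-2\varepsilon')\rceil$, so that $M-1\le(2+\varepsilon)k$. Apply Theorem 4 to $O^*$, which has $\mathit{val}(O^*)\ge\Delta^*$ and $\mathit{cost}(O^*)\le D^*$.

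For the first part, let $r=r(h,\varepsilon')$. If $k<r/\varepsilon'$, we instead solve the problem by enumeration. Otherwise take $M=\lfloor\beta k\rfloor+1$. We may assume $\Delta^*>0$.

Apply Theorem 3 to $O^*$ and the threshold gates it serves. Assign each good gate to a region containing its terminals. The assigned measure is at least $(1-\varepsilon')\Delta^*$, and the region sizes sum to at most $2k(1+\varepsilon')$.

Sort the regions by decreasing assigned measure per vertex. Let $O$ be the union of the longest prefix whose sizes sum to at most $(1-2\varepsilon')M$. Either this prefix contains every region, or its sizes sum to at least $(1-2\varepsilon')\beta k-r\ge(1-3\varepsilon')\beta k$. In both cases
$$\mathit{val}(O)\ \ge\ \frac{(1-3\varepsilon')(1-\varepsilon')}{1+\varepsilon'}\cdot\frac\beta2\,\Delta^*\ \ge\ (1-5\varepsilon')\frac\beta2\,\Delta^*.$$
Theorem 4 loses one more factor of $1-5\varepsilon'$. □

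## 7 One Shortcut per Path Suffices

We now allow any $\delta$ between zero and the shortest edge length of $G$. Write $g=g_{O^*}(u,v)$ for the pair at hand. A path with two or more shortcuts of $F^*$ saves at most $g-2\delta$. Hence
$$\Delta^*\le\Delta_1(F^*)+W,\qquad\text{where }W=\sum_{u,v}w_{uv}\max\{0,\ g-2\delta\}. \tag{2}$$

**Lemma 7.** *There is a set $Q$ of $O_h(k)$ shortcuts with $\Delta_1(Q)\ge W/56$.*

*Proof.* Assume $W>0$, and orient $G$ with out-degree at most $2a$. For a pair with $g>2\delta$, let
$$[s_0,t_0]=[\,d(u,O^*),\ d(u,v)-d(v,O^*)\,].$$
This interval has length $g$, and $O^*$ serves every $[s,t]$-gate inside it. We give each such pair one or two gates.

*Long pairs* have $g\ge28\delta$. Let $\sigma=g/14$. Take an $[s_0,s_0+\sigma]$-gate and a $[t_0-\sigma,t_0]$-gate, with inner radius $\sigma$.

*Short pairs* have $2\delta<g<28\delta$. Cut $[s_0,t_0]$ into segments $I_1,\dots,I_l$ at the positions strictly inside it. The segments $I_2,\dots,I_{l-1}$ are whole edges, so each has length at least $\delta$. A *window* is either one segment, or two consecutive segments one of which is a whole edge oriented away from their common vertex. Some window has length at least $\min\{2\delta,g/2\}$:

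- If $l\le2$, take the longest segment.
- If $l=3$, then $I_2$ and the segment at its tail form one window, and the remaining segment forms another. Take the longer.
- If $l=4$, either $I_2\cup I_3$ is a window, or both $I_1\cup I_2$ and $I_3\cup I_4$ are windows and we take the longer.
- If $l\ge5$, take $I_3$ and the segment at its tail.

Give the pair an $[s,t]$-gate for this window $[s,t]$. Note that
$$t-s-\delta\ \ge\ \min\{\delta,(g-2\delta)/2\}\ \ge\ (g-2\delta)/28. \tag{3}$$
If the window has two segments, let $z\to z'$ be its oriented edge, so $z$ is the only inner vertex. Give $z$ radius 0, and split the path so that $z$ begins the arm containing $z'$.

Let $\mu$ choose a pair with probability proportional to its term in $W$, and then one of its gates uniformly. Apply Theorem 3 with $Y=O^*$ and $\varepsilon=1/4$. The pairs whose gates are all good account for at least $W/2$. It suffices to give each of them a shortcut of gain at least $(g-2\delta)/28$.

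We define $Q=Q_1\cup Q_2\cup Q_3$. The set $Q_1$ joins every two vertices of a region. The set $Q_2$ joins $x$ to every out-neighbor of $y$ whenever $x$ and $y$ share a region. Both have size $O_h(k)$.

For $Q_3$, order $X$ by farthest-first traversal [12]. For each $\rho=2^i$ with $i\in\mathbb Z$, let $N_\rho$ be the set of points at distance more than $\rho$ from all their predecessors. These sets are nested. Points of $N_\rho$ are more than $\rho$ apart, and every point of $X$ is within $\rho$ of $N_\rho$.

Call $y\in N_\rho$ *active at $\rho$* if another point of $N_\rho$ is within $36\rho$ of it. If $y\in N_{128\rho}$, that other point lies outside $N_{128\rho}$, and it is within $36\rho$ of no other point of $N_{128\rho}$. So at most $2|N_\rho\setminus N_{128\rho}|$ points are active at $\rho$. Summed over all $\rho$, this is at most $14|X|$.

For each $\rho$, take the partition from Fact 3 and choose one vertex in each part. The set $Q_3$ joins each $y$ active at $\rho$ to the chosen vertex of every part weakly $36\rho$-reachable from the part of $y$. Thus $|Q_3|=O_h(k)$.

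Consider a short pair whose gate is good. If $X$ meets no inner ball, (1) gives a shortcut in $Q_1$ of gain at least $t-s-\delta$. Otherwise $z\in X$, so $z$ is the terminal of its arm. The other arm has no inner vertex, and $Q_2$ joins its terminal to $z'$. This shortcut also has gain at least $t-s-\delta$. In both cases (3) applies.

Consider a long pair whose gates are both good. Since $\sigma-\delta\ge g/28$, a gain of $\sigma-\delta$ suffices. If $X$ meets no inner ball of one of the gates, (1) gives such a shortcut in $Q_1$.

Otherwise the two gates have inner vertices $z_1$ and $z_2$, respectively, each within $\sigma$ of $X$. They satisfy $12\sigma\le d(z_1,z_2)\le14\sigma$. Choose $\rho$ with $\sigma/2<\rho\le\sigma$, and points $y_1,y_2\in N_\rho$ with $d(z_i,y_i)\le2\sigma$. These points are distinct. Walk from $y_1$ to $z_1$, along the $uv$-path to $z_2$, and on to $y_2$, using shortest paths. The walk has length at most $18\sigma<36\rho$, so both points are active at $\rho$.

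Among the parts that this walk meets, the earliest in the order is weakly $36\rho$-reachable from the parts of both $y_1$ and $y_2$. Hence $Q_3$ joins both points to its chosen vertex $c$. This vertex is within $3\sigma$ of some $z$ on the $uv$-path between $z_1$ and $z_2$. By symmetry, assume $d(z_1,z)\ge6\sigma$. Then $y_1c$ has gain at least $6\sigma-2\sigma-3\sigma-\delta=\sigma-\delta$. □

If $|Q|>k$, a random $k$-subset of $Q$ retains each pair's best shortcut with probability $k/|Q|$. So $W=O_h(\Delta_1^*)$, and (2) gives the following.

**Theorem 6.** *If $G$ is $K_h$-minor-free and $\delta$ is at most its shortest edge length, then $\Delta^*\le C_h\,\Delta_1^*$ for a constant $C_h$ depending only on $h$.*

The example after Theorem 1 shows that $C_h$ must be $\Omega(h)$. Theorem 6 makes the 1-ASPDM improvement algorithm of [17] a constant-factor approximation for the unrestricted problem on these graphs. It does the same for the greedy heuristic.

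**Corollary 1.** *Under the assumptions of Theorem 6, adding $k$ times the shortcut that most reduces the true cost yields improvement at least $(1-1/e)\Delta^*/C_h$.*

*Proof.* Let $F$ be the current set, and let $F_1$ be optimal for 1-ASPDM. After a shortcut $f$ is added to $F$, each pair saves at least as much as before, and at least the gain of $f$ alone. Charging each pair to its best shortcut in $F_1$ gives
$$\sum_{f\in F_1}\big(\Delta(F\cup\{f\})-\Delta(F)\big)\ \ge\ \Delta_1^*-\Delta(F).$$
As in [19], each step therefore closes at least a $1/k$ fraction of the remaining gap to $\Delta_1^*$. After $k$ steps, $\Delta(F)\ge(1-1/e)\Delta_1^*$. □

## 8 Future Work

For $\delta=0$ and $k$ shortcuts, the best ratio for the improvement on planar graphs is greater than 1 (unless P = NP) and at most 2. Its exact value remains open. Our approximation schemes need $\delta=0$, and Theorem 6 needs $\delta$ to be at most the shortest edge length. We do not know how to handle longer shortcuts. Our guarantee on total cost uses extra shortcuts, so it does not address the single-criterion question on cost raised in [17].

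The swap size $q$ and the constant $C_h$ produced by our proofs are large. It would be useful to know the true ratio of the greedy heuristic on meshes and planar graphs.

## References

1. M. Ajtai, V. Chvátal, M. Newborn, and E. Szemerédi. Crossing-free subgraphs. *Annals of Discrete Mathematics*, 12, 1982.
2. P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.
3. N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. *Journal of the AMS*, 3, 1990.
4. R. Bourneuf and M. Pilipczuk. Bounding ε-scatter dimension via metric sparsity. In *SODA*, 2025. arXiv:2410.10191.
5. T. M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete & Computational Geometry*, 48, 2012.
6. M. F. Chang, J. Cong, A. Kaplan, M. Naik, G. Reinman, E. Socher, and S.-W. Tam. CMP network-on-chip overlaid with multi-band RF-interconnect. In *HPCA*, 2008.
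7. S. Chaplick, M. De, A. Ravsky, and J. Spoerhase. Approximation schemes for geometric coverage problems. In *ESA*, 2018.
8. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.
9. V. Cohen-Addad, P. N. Klein, and C. Mathieu. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *SIAM Journal on Computing*, 48, 2019. arXiv:1603.09535.
10. G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing*, 16, 1987.
11. Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Local search yields a PTAS for k-means in doubling metrics. *SIAM Journal on Computing*, 48, 2019.
12. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.
13. S. Har-Peled and E. W. Robson. Improving the average dilation of a metric graph by adding edges. arXiv:2506.04246, 2025.
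14. T. Korhonen and D. Lokshtanov. Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results. In *SODA*, 2024.
15. W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen*, 174, 1967.
16. P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In *STOC*, 2017.
17. A. Meyerson and B. Tagiku. Minimizing average shortest path distances via shortcut edge addition. In *APPROX*, 2009.
18. N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 44, 2010.
19. G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.
20. M. Papagelis. Refining social graph connectivity via shortcut edge addition. *ACM Transactions on Knowledge Discovery from Data*, 10, 2015.
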